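# Nonstationary iterated Tikhonov regularization in Banach spaces: necessary and sufficient conditions for convergence to the minimum norm solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin and Stals proved that nonstationary iterated Tikhonov regularization, stopped by the discrepancy principle with constant $\tau>1$, converges in uniformly smooth and uniformly convex spaces if $\sum\alpha_n^{-1}=\infty$ and $\alpha_n\le c_0\alpha_{n+1}$. We replace these hypotheses by necessary and sufficient ones and include the critical constant $\tau=1$. Let $X$ be infinite dimensional, reflexive and strictly convex, and let the penalty be $\|x\|^p/p$ with $1<p<\infty$. Put $t_n=\sum_{j\le n}\alpha_j^{-1}$ and $q=\limsup t_{n+1}/t_n$. The method converges strongly on every linear minimum norm problem, with any Banach data space, if and only if $t_n\to\infty$, $q<\infty$, $X$ has the Kadec–Klee property and, when $\tau=1$ and $q>1$, so does $X^*$. (If the rule with $\tau=1$ never stops, any sufficiently late iterate is taken.) For locally uniformly convex $X$ the same characterization holds for arbitrary initial guesses. All counterexamples use compact operators into $\ell^2$.

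## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between real Banach spaces, and suppose that the equation

$$Ax=y \tag{1.1}$$

is solvable. The task is to approximate a solution from data $y^\delta$ of which one only knows that

$$\|y^\delta-y\|\le\delta . \tag{1.2}$$

Jin and Stals [7] carried nonstationary iterated Tikhonov regularization over to this setting. Given $1<p<\infty$, $1\le r<\infty$ and positive numbers $\alpha_n$, their iterates are

$$x_n=\arg\min_{x\in X}\Big\{\frac1r\|Ax-y^\delta\|^r+\alpha_n\Delta_p(x,x_{n-1})\Big\}, \tag{1.3}$$

where $\Delta_p$ is the Bregman distance of $\|\cdot\|^p/p$. The stopping index is given by the discrepancy principle

$$n_\delta=\inf\{n\ge0:\ \|Ax_n-y^\delta\|\le\tau\delta\}. \tag{1.4}$$

Their main result [7, theorem 3.5] gives strong convergence of $x_{n_\delta}$ as $\delta\to0$. It allows any $Y$, and assumes that $X$ is uniformly smooth and uniformly convex, $\tau>1$, $\sum\alpha_n^{-1}=\infty$ and $\alpha_n\le c_0\alpha_{n+1}$.

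Jin and Zhong [8] admitted nonsmooth uniformly convex penalties and nonlinear operators. For linear problems they kept the conditions on $\tau$ and $\{\alpha_n\}$, and required a uniformly smooth $Y$ and $r>1$. For Hilbert data spaces and $r=2$, the method is the Bregman iteration of Osher et al [11], or the augmented Lagrangian method. In that setting the discrepancy principle with general convex penalties was analysed by Frick, Lorenz and Resmerita [5] and by Frick and Grasmair [4], for $\tau>1$ and $\inf\alpha_n>0$. Convergence rates under source conditions can be found in [4, 5, 12]. For linear methods in Hilbert spaces, Hanke and Groetsch [6] used the growth condition $\alpha_{n+1}^{-1}\le c\sum_{j\le n}\alpha_j^{-1}$, and Vainikko [14] studied the critical level $\tau=1$. The role of the Kadec–Klee property in minimum norm problems and in variational regularization goes back to Fan and Glicksberg [3] and Tanana [13].

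The known conditions for convergence of (1.3)–(1.4) are sufficient ones. We determine the exact conditions, for every $\tau\ge1$. Set

$$t_0=0,\qquad t_n=\sum_{j=1}^n\alpha_j^{-1},\qquad q=\limsup_{n\to\infty}\frac{t_{n+1}}{t_n}\in[1,\infty]. \tag{1.5}$$

Let $X$ be infinite dimensional, reflexive and strictly convex. We speak of a *minimum norm problem* when the initial subgradient annihilates the null space of $A$, as happens if $x_0=0$ or if $A$ is injective. Theorem 3.5 below states that the method converges on all such problems if and only if $t_n\to\infty$, $X$ has the Kadec–Klee property, and one of the following holds:

- **(A)** $\tau>1$ and $q<\infty$;
- **(B)** $\tau=1$ and $q=1$;
- **(C)** $\tau=1$, $q<\infty$ and $X^*$ has the Kadec–Klee property.

For $\tau=1$ the rule (1.4) need not stop, and we then accept any iterate of index at least $1/\delta$. Convergence holds for arbitrary initial guesses in cases (A) and (C), and also in case (B) if $X$ is locally uniformly convex.

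Smoothness of $X$ is therefore irrelevant for $\tau>1$. For $\tau=1$ and geometrically decreasing $\alpha_n$, on the other hand, the method converges in all the spaces considered in [7], yet fails in some uniformly convex spaces. To our knowledge, neither convergence at $\tau=1$ nor the necessity of these conditions was known for this method in Banach spaces.

The difficulty at $\tau=1$ lies in the last step. The usual bound on the error added by that step contains the factor $1/(\tau-1)$. We avoid this bound by using the *final* iterate as a comparison point in the inequalities for the *earlier* steps.

Section 2 collects the facts on Banach spaces that we need. Section 3 proves convergence, first for general convex penalties, and states the characterization. Section 4 constructs the examples that prove necessity, and section 5 lists some remaining questions.

## 2. Preliminaries on Banach spaces

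We write $\langle\xi,x\rangle$ or $\xi(x)$ for the duality pairing, $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The null space and range of $A$ are $\mathcal N(A)$ and $\mathcal R(A)$.

For $1<p<\infty$, with conjugate exponent $p'$, the subdifferential of $\|\cdot\|^p/p$ on $X$ is

$$J_p(x)=\{\xi\in X^*:\ \|\xi\|=\|x\|^{p-1},\ \langle\xi,x\rangle=\|x\|^p\}.$$

If $X$ is reflexive, every $\xi\in X^*$ belongs to some $J_p(x)$. The subdifferential of $\|\cdot\|^r/r$ on $Y$, $1\le r<\infty$, is denoted by $\mathcal J_r$. With the convention $0^0=1$,

$$\langle w,v\rangle=\|v\|^r,\qquad \|w\|\le\|v\|^{r-1}\qquad\text{for } w\in\mathcal J_r(v). \tag{2.1}$$

A space has the *Kadec–Klee property* if $z_k\rightharpoonup x$ and $\|z_k\|\to\|x\|$ imply $z_k\to x$. It is *locally uniformly convex* if $\|z_k\|\to\|x\|$ and $\|z_k+x\|\to2\|x\|$ imply $z_k\to x$. Uniform convexity implies local uniform convexity, which implies both strict convexity and the Kadec–Klee property. The dual of a uniformly smooth space is uniformly convex. See [9] for these facts.

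For a proper convex function $\Theta:X\to(-\infty,\infty]$ and $\xi\in\partial\Theta(x)$, the Bregman distance is

$$D_\xi(z,x)=\Theta(z)-\Theta(x)-\langle\xi,z-x\rangle\ge0 .$$

For $\Theta=\|\cdot\|^p/p$ it takes the form

$$D_\xi(z,x)=\frac1p\|z\|^p+\frac1{p'}\|x\|^p-\langle\xi,z\rangle . \tag{2.2}$$

We call $\Theta$ *supercoercive* if $\Theta(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Lemma 2.1.** *Let $X$ be reflexive and $\Theta=\|\cdot\|^p/p$. Suppose that $\zeta_k\in J_p(z_k)$ and $D_{\zeta_k}(x,z_k)\to0$.*

*(a) There holds $\|z_k\|\to\|x\|$.*

*(b) If $X$ is locally uniformly convex, then $z_k\to x$.*

*(c) If $X^*$ has the Kadec–Klee property, then $\{\zeta_k\}$ has a norm convergent subsequence.*

**Proof.** By (2.2),

$$D_{\zeta_k}(x,z_k)=\Big[\frac{\|x\|^p}p+\frac{\|z_k\|^p}{p'}-\|z_k\|^{p-1}\|x\|\Big]+\Big[\|\zeta_k\|\|x\|-\langle\zeta_k,x\rangle\Big].$$

Both brackets are nonnegative. As a function of $\|z_k\|$, the first is continuous and coercive, and vanishes only at $\|x\|$. This gives (a) and $\langle\zeta_k,x\rangle\to\|x\|^p$.

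For $x=0$, parts (b) and (c) follow from (a), so let $x\neq0$. From $\langle\zeta_k,z_k+x\rangle\to2\|x\|^p$ we get $\|z_k+x\|\to2\|x\|$, which gives (b). The weak limit $\zeta$ of a subsequence of $\{\zeta_k\}$ satisfies $\langle\zeta,x\rangle=\|x\|^p$. Hence $\|\zeta\|=\|x\|^{p-1}=\lim\|\zeta_k\|$, which gives (c). $\square$

Sequences $\{u_k\}\subset X$ and $\{f_k\}\subset X^*$ are *biorthogonal* if $f_k(u_k)=1$ and $f_k(u_j)=0$ for $j\ne k$. The next lemma follows from the theorems of Mazur and of Bessaga and Pełczyński on basic sequences, together with the Hahn–Banach theorem; see [1, chapter 1].

**Lemma 2.2.** *(a) Every infinite dimensional Banach space contains a sequence of unit vectors that has a bounded biorthogonal sequence of functionals.*

*(b) If $u_k\rightharpoonup0$ and $\inf\|u_k\|>0$, then some subsequence of $\{u_k\}$ has a bounded biorthogonal sequence of functionals.*

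When $X^*$ lacks the Kadec–Klee property, the norm of $X$ has a corner along a weakly null sequence of directions. The function $h$ that expresses this is a sequential version of Milman's modulus of asymptotic smoothness [10].

**Lemma 2.3.** *Let $X$ be reflexive and let $X^*$ fail the Kadec–Klee property. Then there are a unit vector $x^\dagger\in X$, unit functionals $\psi,\psi_i\in X^*$ and vectors $u_i\in X$ such that*

$$\psi(x^\dagger)=1,\qquad\psi_i\rightharpoonup\psi,\qquad u_i\rightharpoonup0,\qquad\psi_i(u_i)\to1 .$$

*Moreover, $h(s)=\lim_i\|x^\dagger+su_i\|$ exists for all $s\ge0$, and $h(s)=1+s+o(s)$ as $s\downarrow0$.*

**Proof.** There are $\varphi_i\rightharpoonup\varphi$ in $X^*$ with $\|\varphi_i\|\to\|\varphi\|=1$ and $\|\varphi_i-\varphi\|\ge\varepsilon>0$. Choose unit vectors $x^\dagger$ and $v_i$ with $\varphi(x^\dagger)=1$ and $(\varphi_i-\varphi)(v_i)\ge\varepsilon$. We may assume $v_i\rightharpoonup v$. Then $u_i=v_i-v\rightharpoonup0$ and $\liminf\varphi_i(u_i)\ge\varepsilon$.

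The convex functions $s\mapsto\|x^\dagger+su_i\|$ have a common Lipschitz constant and equal 1 at $s=0$. Along a subsequence they therefore converge pointwise to a convex function $h$ with $h(0)=1$. Testing with $\varphi_i$ gives $h(s)\ge1+\varepsilon s$. Hence $\beta=h'(0+)$ is finite and positive.

Pass to a further subsequence and relabel it so that $\big|\|x^\dagger+u_i/i\|-h(1/i)\big|\le i^{-2}$. Let $\psi_i$ be a unit functional with $\psi_i(x^\dagger+u_i/i)=\|x^\dagger+u_i/i\|$. Then $\psi_i(x^\dagger)\to1$ and

$$\psi_i(u_i)\ge i\big(\|x^\dagger+u_i/i\|-1\big)\to\beta .$$

For every $s>0$ we also have $s\psi_i(u_i)\le\|x^\dagger+su_i\|-\psi_i(x^\dagger)\to h(s)-1$. Thus $\psi_i(u_i)\to\beta$. Along a subsequence $\psi_i\rightharpoonup\psi$, and then $\psi(x^\dagger)=\|\psi\|=1$. It remains to replace $u_i$ by $u_i/\beta$. $\square$

## 3. The method and convergence analysis

Throughout this section $X$ is reflexive, $Y$ is any Banach space, $1\le r<\infty$, $\tau\ge1$, and $\Theta:X\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. Fix $x_0\in X$ and $\xi_0\in\partial\Theta(x_0)$, and put $D_0(z)=D_{\xi_0}(z,x_0)$. We assume:

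**(H)** Equation (1.1) has a solution in $\operatorname{dom}\Theta$, and the sets $\{x: D_0(x)+\|Ax\|\le c\}$ are bounded for all $c$.

For $\Theta=\|\cdot\|^p/p$ this only asks that (1.1) be solvable.

The sets in (H) are weakly compact, so $D_0$ attains its minimum over the solutions of (1.1). We call the minimizers *minimal solutions* and let $x^\dagger$ be one of them. It is unique if $\Theta$ is strictly convex. Weak compactness and weak lower semicontinuity also give

$$Az_k\to y\quad\Longrightarrow\quad\liminf_{k\to\infty}D_0(z_k)\ge D_0(x^\dagger). \tag{3.1}$$

If in addition $D_0(z_k)\to D_0(x^\dagger)$, then $\{z_k\}$ is bounded and its weak cluster points are minimal solutions.

Write $F(x)=\|Ax-y^\delta\|^r/r$ and $D_n(z)=D_{\xi_n}(z,x_n)$. A *run* of the method is a sequence $(x_n,w_n,\xi_n)_{n\ge1}$ such that

$$\begin{aligned}
&x_n\in\arg\min_{x\in X}\{F(x)+\alpha_nD_{n-1}(x)\},\\
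&w_n\in\mathcal J_r(y^\delta-Ax_n),\qquad \xi_n=\xi_{n-1}+\alpha_n^{-1}A^*w_n\in\partial\Theta(x_n).
\end{aligned}\tag{3.2}$$

For smooth $X$ and $\Theta=\|\cdot\|^p/p$ this is exactly (1.3). We suppress the dependence on $y^\delta$ and set

$$\rho_n=\|Ax_n-y^\delta\|,\qquad\lambda_n=\sum_{j=1}^n\alpha_j^{-1}w_j,\qquad\text{so that }\ \xi_n=\xi_0+A^*\lambda_n .$$

Runs exist. Indeed, $D_{n-1}(x)$ differs from $D_0(x)-\langle\lambda_{n-1},Ax\rangle$ by a constant. Hence both $\|Ax\|$ and $D_0(x)$ are bounded on each sublevel set of $F+\alpha_nD_{n-1}$, and (H) yields a minimizer. The sum and chain rules for subdifferentials then yield $w_n$. Our convergence results hold for every run.

An *output* of a run is the iterate $x_N$, where $N=n_\delta$ if the index (1.4) is finite, and $N$ is any integer with $N\ge1/\delta$ otherwise. In both cases

$$\rho_n>\tau\delta\qquad\text{for }0\le n<N. \tag{3.3}$$

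We start with the standard estimates for Bregman proximal steps; compare [2, 7, 11].

**Lemma 3.1.** *The sequence $\{\rho_n\}$ is nonincreasing, and $\rho_n=\rho_{n-1}$ implies $D_{n-1}(x_n)=0$. For $z\in\operatorname{dom}\Theta$ and $0\le m<n$ there hold*

$$D_n(z)+D_{n-1}(x_n)=D_{n-1}(z)+\alpha_n^{-1}\langle w_n,Ax_n-Az\rangle\le D_{n-1}(z)+\alpha_n^{-1}\big(F(z)-F(x_n)\big), \tag{3.4}$$

$$(t_n-t_m)\big(F(x_n)-F(z)\big)\le\sum_{j=m+1}^n\alpha_j^{-1}\big(F(x_j)-F(z)\big)\le D_m(z)-D_n(z). \tag{3.5}$$

*For all $n\geq 0$ there holds*

$$D_n(x^\dagger)+D_0(x_n)-D_0(x^\dagger)=\langle\lambda_n,Ax_n-y\rangle . \tag{3.6}$$

*If $t_n\to\infty$, then $n_\delta<\infty$ whenever $\|Az-y^\delta\|<\tau\delta$ for some $z\in\operatorname{dom}\Theta$, in particular whenever $\tau>1$. Moreover, the outputs then satisfy $Ax_N\to y$ as $\delta\to0$, for every $\tau\ge1$.*

**Proof.** The identities in (3.4) and (3.6) follow by expanding the Bregman distances. The inequality in (3.4) holds because $-A^*w_n\in\partial F(x_n)$. Taking $z=x_{n-1}$ in (3.4) gives the first assertion, and summing (3.4) gives (3.5).

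With $m=0$, (3.5) yields $\rho_n^r\le\|Az-y^\delta\|^r+rD_0(z)/t_n$. This proves the assertion on $n_\delta$. Finally, either $\rho_N\le\tau\delta$, or $N\ge1/\delta$ and $\rho_N^r\le\delta^r+rD_0(x^\dagger)/t_N$. Hence $Ax_N\to y$. $\square$

By (2.1),

$$\|\lambda_n\|\le\Lambda_n:=\sum_{j=1}^n\alpha_j^{-1}\rho_j^{r-1}\le t_n\rho_0^{r-1}. \tag{3.7}$$

For $n\ge1$ and $C>0$, the monotonicity of $\{\rho_j\}$ and Hölder's inequality give

$$\sum_{j=1}^n\alpha_j^{-1}\rho_j^r\le C\quad\Longrightarrow\quad\rho_n\le(C/t_n)^{1/r},\qquad\Lambda_n\le C^{1-1/r}t_n^{1/r}. \tag{3.8}$$

The next two lemmas replace the stability argument of [7, lemma 3.4], which relies on the uniform smoothness of $X$.

**Lemma 3.2.** *Let $t_n\to\infty$. For every integer $\nu\ge1$ there is an integer $M(\nu)\ge\nu$, depending only on $\nu$, $r$ and $\{\alpha_n\}$, with the following property. If a run satisfies $\sum_{j=1}^{M(\nu)}\alpha_j^{-1}\rho_j^r\le C$, then $\|\lambda_m\|\rho_m\le2C/\nu$ for some $m$ with $\nu\le m\le M(\nu)$.*

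**Proof.** Choose $\nu=n_0<n_1<\dots<n_\nu=:M(\nu)$ with $t_{n_i}\ge\nu^rt_{n_{i-1}}$. For one of the $\nu$ pairs $(l,m)=(n_{i-1},n_i)$ we have $\sum_{j=l+1}^m\alpha_j^{-1}\rho_j^r\le C/\nu$. By (3.7) and (3.8),

$$\|\lambda_m\|\rho_m\le\Lambda_l\rho_m+\sum_{j=l+1}^m\alpha_j^{-1}\rho_j^r\le C\Big(\frac{t_l}{t_m}\Big)^{1/r}+\frac C\nu\le\frac{2C}\nu .\qquad\square$$

**Lemma 3.3.** *Let $t_n\to\infty$. For every $\varepsilon>0$ there are an integer $M$ and a number $\delta_0>0$ such that $D_M(x^\dagger)\le\varepsilon$ for all runs with $\delta\le\delta_0$.*

**Proof.** Put $C=rD_0(x^\dagger)+1$, fix $\nu$, and let $M=M(\nu)$. For all sufficiently small $\delta$, each of the numbers $\delta$, $t_M\delta^r$ and $\delta t_M\rho_0^{r-1}$ is at most $1/\nu$. Then (3.5) with $z=x^\dagger$ gives $\sum_{j\le M}\alpha_j^{-1}\rho_j^r\le C$. For the index $m$ of lemma 3.2, (3.7) and (3.8) give

$$|\langle\lambda_m,Ax_m-y\rangle|\le\|\lambda_m\|(\rho_m+\delta)\le\frac{2C+1}\nu,\qquad\|Ax_m-y\|\le\varepsilon_\nu:=\Big(\frac C{t_\nu}\Big)^{1/r}+\frac1\nu .$$

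By (3.5) and (3.6),

$$D_M(x^\dagger)\le D_m(x^\dagger)+t_M\delta^r\le D_0(x^\dagger)-\inf_{\|Ax-y\|\le\varepsilon_\nu}D_0(x)+\frac{2C+2}\nu .$$

The right-hand side tends to zero as $\nu\to\infty$, by (3.1). $\square$

**Theorem 3.4.** *Assume (H), $t_n\to\infty$ and $q<\infty$. Let $\delta=\delta_k\to0$, and take any data satisfying (1.2), any runs and any outputs $x_N$, $N=N_k$.*

*(a) If $\tau>1$, then*

$$D_N(x^\dagger)\to0\qquad\text{and}\qquad D_0(x_N)\to D_0(x^\dagger). \tag{3.9}$$

*(b) If $\tau=1$, $q=1$, and $\Theta$ is supercoercive and continuous at $x^\dagger$, then $D_N(x^\dagger)\to0$.*

*(c) Let $\tau=1$ and let $\Theta$ be supercoercive. Suppose that every sequence $\zeta_k\in\partial\Theta(z_k)$ with $D_{\zeta_k}(x^\dagger,z_k)\to0$ has a norm convergent subsequence. Then (3.9) holds.*

**Proof.** It suffices to obtain the conclusion along a subsequence of any given subsequence, so we pass to subsequences freely. Since $Ax_N\to y$ and $D_N(x^\dagger)\ge0$, (3.1) shows that (3.9) follows from

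$$\limsup_{k\to\infty}\big(D_N(x^\dagger)+D_0(x_N)-D_0(x^\dagger)\big)\le0 . \tag{3.10}$$

If $\{N_k\}$ is bounded, then $\lambda_N$ is bounded by (3.7), and (3.10) follows from (3.6).

Now let $N\to\infty$ and put $L=N-1$. For each fixed $M$, the norm $\|\lambda_M\|$ is bounded in $k$. Apply lemma 3.3 with $\varepsilon=1,\frac12,\frac13,\dots$ and take a diagonal subsequence. This yields indices $m=m_k<L$ with

$$t_m\le\frac{t_L}2,\qquad D_m(x^\dagger)\to0,\qquad\|\lambda_m\|\,\|Ax_N-y\|\to0 . \tag{3.11}$$

The numbers

$$\gamma=\gamma_k:=\frac{\alpha_N^{-1}}{t_L-t_m}\le2\Big(\frac{t_N}{t_L}-1\Big)$$

are bounded because $q<\infty$, and they tend to zero if $q=1$.

*The case $\tau>1$.* For $j\le L$, (2.1) and (3.3) give $\langle w_j,Ax_j-y\rangle\le-(1-1/\tau)\rho_j^r$. Summing the identity in (3.4) with $z=x^\dagger$, we obtain

$$S:=\sum_{j=m+1}^L\alpha_j^{-1}\rho_j^r\le\frac\tau{\tau-1}D_m(x^\dagger)\to0 .$$

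We have $\|Ax_N-y\|\le\rho_N+\delta\le2\rho_L$ and $(t_L-t_m)\rho_L^r\le S$. Therefore

$$\|\lambda_N-\lambda_m\|\,\|Ax_N-y\|\le2S+2\alpha_N^{-1}\rho_L^r\le2(1+\gamma)S\to0 .$$

Together with (3.11) and (3.6), this proves (3.10) and hence (a).

*The case $\tau=1$.* By (3.3), $F(x_L)\ge F(x^\dagger)$. So (3.5) with $z=x^\dagger$ gives $D_L(x^\dagger)\le D_m(x^\dagger)\to0$.

Next we apply (3.5) between $m$ and $L$ with $z=x_N$. On $\operatorname{dom}\Theta$ the function $D_m-D_L$ is affine with slope $\xi_L-\xi_m$. Hence

$$(t_L-t_m)\big(F(x^\dagger)-F(x_N)\big)\le D_m(x_N)-D_L(x_N)\le D_m(x^\dagger)+\langle\xi_L-\xi_m,x_N-x^\dagger\rangle .$$

Inserting this into (3.4) with $n=N$ and $z=x^\dagger$ gives the key estimate

$$D_N(x^\dagger)+D_L(x_N)\le D_L(x^\dagger)+\gamma D_m(x^\dagger)+\gamma\langle\xi_L-\xi_m,x_N-x^\dagger\rangle . \tag{3.12}$$

With $\chi_k=\xi_L-\xi_0+\gamma(\xi_L-\xi_m)\in\mathcal R(A^*)$, it can be rewritten as

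$$D_N(x^\dagger)+D_0(x_N)-D_0(x^\dagger)\le\gamma D_m(x^\dagger)+\langle\chi_k,x_N-x^\dagger\rangle . \tag{3.13}$$

Under the hypotheses of (b), choose $s>0$ such that $\Theta(x^\dagger+su)\le\Theta(x^\dagger)+1$ for $\|u\|\le1$. For such $u$ and every $n$,

$$0\le D_n(x^\dagger+su)\le D_n(x^\dagger)+1-s\langle\xi_n,u\rangle .$$

Thus $\xi_m$, $\xi_L$ and $\chi_k$ are bounded. By (3.13) and supercoercivity, $x_N$ is bounded. Since $\gamma\to0$, (3.12) proves (b).

Under the hypotheses of (c), we may assume that $\gamma$ converges and that $\xi_m$ and $\xi_L$ converge in norm. Then $\chi_k\to\chi\in\overline{\mathcal R(A^*)}$, and $x_N$ is again bounded by (3.13). For every $\mu\in Y^*$ we have $\langle A^*\mu,x_N-x^\dagger\rangle=\langle\mu,Ax_N-y\rangle\to0$. Approximating $\chi$ by elements $A^*\mu$, we obtain $\langle\chi_k,x_N-x^\dagger\rangle\to0$. Now (3.13) gives (3.10). $\square$

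From here on, except in remark 3.8, $\Theta=\|\cdot\|^p/p$ and $X$ is strictly convex. A *problem* consists of $Y$, $A$, $y\in\mathcal R(A)$, $x_0\in X$ and $\xi_0\in J_p(x_0)$. It is a *minimum norm problem* if $\xi_0$ vanishes on $\mathcal N(A)$. In that case $\xi_0$ is constant on the solution set, so $x^\dagger$ is the solution of least norm. The method *converges* on a problem if $\|x_N-x^\dagger\|\to0$ for every sequence $\delta_k\to0$ and all corresponding data, runs and outputs.

**Theorem 3.5.** *Let $X$ be an infinite dimensional, reflexive and strictly convex Banach space. Let $\Theta=\|\cdot\|^p/p$ with $1<p<\infty$, and let $1\le r<\infty$, $\tau\ge1$ and $\alpha_n>0$. The following are equivalent.*

*(i) The method converges on every minimum norm problem.*

*(ii) The method converges on every minimum norm problem in which $Y=\ell^2$ and $A$ is compact.*

*(iii) There holds $t_n\to\infty$, $X$ has the Kadec–Klee property, and one of the following is satisfied:*

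- *(A) $\tau>1$ and $q<\infty$;*
- *(B) $\tau=1$ and $q=1$;*
- *(C) $\tau=1$, $q<\infty$ and $X^*$ has the Kadec–Klee property.*

*If (iii) holds with (A) or (C), or with (B) and a locally uniformly convex $X$, then the method converges on every problem, whatever the initial guess.*

**Proof.** Assume (iii). In case (A), theorem 3.4(a) gives (3.9). In case (C), theorem 3.4(c) and lemma 2.1(c) give (3.9). The minimal solution is unique, so $x_N\rightharpoonup x^\dagger$. Then $D_0(x_N)\to D_0(x^\dagger)$ implies $\|x_N\|\to\|x^\dagger\|$, and the Kadec–Klee property yields $x_N\to x^\dagger$. No condition on $\xi_0$ was used.

In case (B), theorem 3.4(b) gives $D_N(x^\dagger)\to0$. If $X$ is locally uniformly convex, lemma 2.1(b) gives convergence on every problem. In general, lemma 2.1(a) gives $\|x_N\|\to\|x^\dagger\|$. Every weak cluster point of $\{x_N\}$ is then a solution of norm at most $\|x^\dagger\|$. For a minimum norm problem it must equal $x^\dagger$, and the Kadec–Klee property again yields $x_N\to x^\dagger$. This proves (i) and the last assertion.

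Clearly (i) implies (ii). Assume (ii). Examples 4.1, 4.2 and 4.3 below show in turn that $t_n\to\infty$, that $q<\infty$, and that $X$ has the Kadec–Klee property. If $\tau=1$ and $q>1$, example 4.4 shows that $X^*$ has it as well. Thus (iii) holds. $\square$

**Remark 3.6.** Let $X$ be infinite dimensional, uniformly smooth and uniformly convex. Then $X$ and $X^*$ have the Kadec–Klee property. So, for each $\tau\ge1$, the method converges on all problems if and only if $t_n\to\infty$ and $q<\infty$. The condition $\alpha_n\le c_0\alpha_{n+1}$ of [7] implies $q\le1+c_0$. It is strictly stronger than $q<\infty$, as one sees by taking $\alpha_n=1$ for odd $n$ and $\alpha_n=n$ for even $n$.

**Remark 3.7.** Give $X=\mathbb R\times\ell^2$ the norm $\|(a,v)\|=(a^2+\|v\|_2^2)^{1/2}+\|v\|_2$. As the sum of a Hilbert norm and a continuous seminorm, it is uniformly convex. The functionals $(1,e_i)$ and their weak limit $(1,0)$ all have norm one, so $X^*$ fails the Kadec–Klee property. With $\alpha_n=2^{-n}$, the method in this space converges on all problems for every $\tau>1$, but not for $\tau=1$. With $\alpha_n=n^{-b}$, $b\ge0$, it converges on all problems for every $\tau\ge1$.

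**Remark 3.8.** If $\Theta$ is uniformly convex, then $D_N(x^\dagger)\to0$ implies $x_N\to x^\dagger$; see [8, (2.4)]. Theorem 3.4(a) therefore extends [8, theorem 3.2] to arbitrary $Y$, to $r=1$, and to all parameters with $t_n\to\infty$ and $q<\infty$.

## 4. Examples of divergence

Fix $X$, $p$, $r$, $\tau$ and $\{\alpha_n\}$ as in theorem 3.5. Each example assumes that one condition in (iii) fails. It then produces a single minimum norm problem, with $A:X\to\ell^2$ compact, on which the method does not converge. The symbols $e_k$ and $e_k'$ denote distinct members of an orthonormal system in $\ell^2$.

**Example 4.1** ($T=\sup t_n<\infty$). Take a compact $A\ne0$ and a right-hand side $y$ whose least norm solution satisfies $\|x^\dagger\|=1$. Multiply $A$ and $y$ by a common factor so that $T\|A\|^r\le2^{1-p}$. Let $x_0=0$ and $y^\delta=y$. By (3.7),

$$\|x_n\|^{p-1}=\|A^*\lambda_n\|\le T\|A\|^r .$$

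Hence $\|x_n-x^\dagger\|\ge1/2$ for all $n$.

**Example 4.2** ($q=\infty$). Split the biorthogonal system of lemma 2.2(a) into two infinite parts $(u_k,f_k)_{k\ge1}$ and $(v_k,g_k)_{k\ge1}$, and let $K$ bound the norms of all the functionals. Put

$$\varepsilon_k=(4K+1)^{-k},\qquad c_k=\frac{\varepsilon_k}{12rk}\Big(\frac{\varepsilon_k}2\Big)^{1/(p-1)} .$$

Since $q=\infty$, there are $2\le N_1<N_2<\cdots$ with

$$\frac{t_{N_k}}{t_{N_k-1}}\ge r\Big(\frac{2(\tau+2)}{c_k}\Big)^r. \tag{4.1}$$

Let $T_k=t_{N_k-1}^{1/r}$, $\sigma_k=\varepsilon_k/(2rT_k)$ and $\delta_k=c_k/((\tau+2)T_k)$. Define

$$Ax=\sum_{k\ge1}\big(\sigma_kf_k(x)e_k+\delta_kg_k(x)e_k'\big),\qquad y=0,\qquad\xi_0=\sum_{k\ge1}\varepsilon_kf_k ,$$

and choose $x_0$ with $\xi_0\in J_p(x_0)$. The coefficients are summable, so $A$ is compact and $\delta_k\to0$. This is a minimum norm problem with $x^\dagger=0$.

Consider a run with data $y^{\delta_k}=\delta_ke_k'=Av_k$. Since $\|\xi_0\|\le1/4$ and $\xi_0(v_k)=0$, (2.2) gives $D_0(v_k)\le1$. By (3.5) with $z=v_k$, we get $\sum_j\alpha_j^{-1}\rho_j^r\le r$.

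Let $0\le n<N_k$. Then $\|\lambda_n\|\le rT_k$ by (3.7) and (3.8), so

$$\|x_n\|^{p-1}=\|\xi_n\|\ge\xi_n(u_k)=\varepsilon_k+\sigma_k\langle\lambda_n,e_k\rangle\ge\varepsilon_k/2 .$$

Put $\mu_k=2r\sum_{j\le k}T_je_j$. Then $\|\mu_k\|\le2rkT_k$ and

$$\xi_n=A^*(\mu_k+\lambda_n)+\sum_{j>k}\varepsilon_jf_j,$$

where the last sum has norm at most $\varepsilon_k/4$. Therefore

$$\frac{\varepsilon_k}2\|x_n\|\le\langle\xi_n,x_n\rangle\le3rkT_k\|Ax_n\|+\frac{\varepsilon_k}4\|x_n\| .$$

This gives $\|Ax_n\|\ge c_k/T_k=(\tau+2)\delta_k$, and hence $\rho_n>\tau\delta_k$.

On the other hand, (3.8) and (4.1) give $\rho_{N_k}\le(r/t_{N_k})^{1/r}\le\delta_k/2$. So $n_{\delta_k}=N_k$. The $e_k'$ component of the residual shows that $|1-g_k(x_{N_k})|\le1/2$. Thus $\|x_{N_k}-x^\dagger\|\ge1/(2K)$ for all $k$.

**Example 4.3** ($t_n\to\infty$, and $X$ fails the Kadec–Klee property). Here the method fails even for exact data. There are $z_k\rightharpoonup x^\dagger$ with $\|z_k\|\to\|x^\dagger\|=1$ and $\inf\|z_k-x^\dagger\|>0$. Take $\psi\in J_p(x^\dagger)$ and put $u_k=z_k-\psi(z_k)x^\dagger$. Then

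$$u_k\rightharpoonup0,\qquad\psi(u_k)=0,\qquad\liminf\|u_k\|>0,\qquad\|x^\dagger+u_k\|\to1.$$

Let $\varepsilon_k=2^{-k}$. By lemma 2.2(b), after passing to a subsequence we have biorthogonal functionals with $\|f_k\|\le K$, and

$$\Theta(x^\dagger+u_k)-\Theta(x^\dagger)\le\varepsilon_k/4 .$$

Put $\xi_0=\sum_{k\ge1}\varepsilon_kf_k$, choose $x_0$ with $\xi_0\in J_p(x_0)$, and let $C=rD_0(x^\dagger)+1$.

We choose numbers $\sigma_k\in(0,2^{-k}]$ recursively. Given $\sigma_1,\dots,\sigma_{k-1}$, let $\mu_k=-e_0+\sum_{1\le j<k}(\varepsilon_j/\sigma_j)e_j$. Choose first an integer $\nu_k\ge k$ and then $\sigma_k$ such that

$$\|\mu_k\|\Big(\frac C{t_{\nu_k}}\Big)^{1/r}+\frac{2C}{\nu_k}\le\frac{\varepsilon_k}4,\qquad\sigma_kC^{1-1/r}t_{M(\nu_k)}^{1/r}\le\frac{\varepsilon_k}4 . \tag{4.2}$$

Here $M(\nu)$ comes from lemma 3.2 and does not depend on the operator. Define

$$Ax=\psi(x)e_0+\sum_{k\ge1}\sigma_kf_k(x)e_k,\qquad y=Ax^\dagger .$$

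This is a minimum norm problem with $A$ compact. Every solution satisfies $\psi(x)=1$, so $x^\dagger$ is the solution of least norm.

Fix a run with data $y$. By (3.5), $\sum_j\alpha_j^{-1}\rho_j^r\le C$. Let $m=m_k$ be the index that lemma 3.2 provides for $\nu=\nu_k$. We have

$$0\le D_m(x^\dagger+u_k)=D_m(x^\dagger)+\Theta(x^\dagger+u_k)-\Theta(x^\dagger)-\varepsilon_k-\sigma_k\langle\lambda_m,e_k\rangle .$$

By (3.7), (3.8) and (4.2), this gives $D_m(x^\dagger)\ge\varepsilon_k/2$. On the other hand, since $\psi\in\partial\Theta(x^\dagger)$,

$$\begin{aligned}
D_m(x^\dagger)&\le\langle\xi_m-\psi,x_m-x^\dagger\rangle\\
&=\langle\mu_k+\lambda_m,Ax_m-y\rangle+\sum_{j\ge k}\varepsilon_jf_j(x_m-x^\dagger)\le\frac{\varepsilon_k}4+2K\varepsilon_k\|x_m-x^\dagger\| .
\end{aligned}$$

Hence $\|x_{m_k}-x^\dagger\|\ge1/(8K)$ for all $k$.

It remains to see that these iterates are outputs. If $\rho_{m_k}=0$, then (3.6) would make $x_{m_k}$ a minimal solution, which it is not. So the numbers $\delta_k=\rho_{m_k}/\tau$ are positive, and they tend to zero by (3.8). With $y^{\delta_k}=y$ we have $n_{\delta_k}\le m_k$, and $\rho_n$ is constant for $n_{\delta_k}\le n\le m_k$. Lemma 3.1 and strict convexity give $x_{n_{\delta_k}}=x_{m_k}$.

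**Example 4.4** ($\tau=1$, $1<q<\infty$, and $X^*$ fails the Kadec–Klee property). In this example the noise pushes $\xi_n$ along an almost flat part of a sphere in $X^*$. This has almost no effect on $x_n$ until the last step carries $\xi_n$ past the end of that part.

Take $x^\dagger,\psi,\psi_i,u_i,h$ from lemma 2.3 and put $\eta_i=\psi_i-\psi_i(x^\dagger)\psi$. Then

$$\eta_i(x^\dagger)=0,\qquad\|\eta_i\|\le2,\qquad\|\eta_i-(\psi_i-\psi)\|\to0,\qquad\eta_i(u_i)\to1 . \tag{4.3}$$

Fix $\kappa\in(1/q,1)$. Since $h(s)=1+s+o(s)$, we can fix $s>0$ such that

$$2c:=\kappa qs-\frac{h(s)^p-1}p>0 .$$

The problem will have $x_0=0$, $\xi_0=0$, $y=e_0$ and

$$Ax=\psi(x)e_0+\sum_{j\ge1}a_j(x)e_j,\qquad\text{where } a_j\in X^*,\quad a_j(x^\dagger)=0,\quad\sum_j\|a_j\|<\infty . \tag{4.4}$$

Any such $A$ is compact, and $x^\dagger$ is the solution of least norm.

*Claim. Let $a_1,\dots,a_{k-1}$ vanish at $x^\dagger$, and let $\delta,\varepsilon>0$. Then there are $\varepsilon'>0$ and $a_k$, with $a_k(x^\dagger)=0$ and $\|a_k\|\le\varepsilon$, such that the following holds. For every operator (4.4) with these $a_1,\dots,a_k$ and with $\sum_{j>k}\|a_j\|\le\varepsilon'$, every run with data $y^\delta=e_0+\delta e_k$ satisfies*

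$$n_\delta<\infty\qquad\text{and}\qquad\|x_{n_\delta}-x^\dagger\|\ge\frac c{2q}. \tag{4.5}$$

The claim yields the example. Put $\varepsilon_0'=1$. For $k=1,2,\dots$, apply the claim with $\delta=1/k$ and $\varepsilon=2^{-k}\min_{0\le j<k}\varepsilon_j'$ to obtain $a_k$ and $\varepsilon_k'$. Then $\sum_{j>k}\|a_j\|\le\varepsilon_k'$ for all $k$. The resulting operator therefore satisfies (4.5) for every $\delta=1/k$.

We prove the claim in three steps.

*Step 1: a scalar model.* Put $b_0=0$. By the intermediate value theorem we can choose $b_n\in(b_{n-1},1)$ recursively so that

$$b_n^{p-1}=b_{n-1}^{p-1}+\alpha_n^{-1}R_n^{r-2}(1-b_n),\qquad R_n:=\big((1-b_n)^2+\delta^2\big)^{1/2}.$$

Let $d_n=\delta\sum_{j=1}^n\alpha_j^{-1}R_j^{r-2}$.

Since $q>1$, we have $t_n\to\infty$. The numbers $R_n$ stay in a compact subset of $(0,\infty)$, so the recursion forces $b_n\to1$. Consequently $R_n\to\delta$ and $d_n/t_n\to\delta^{r-1}$. The quotient $d_n/b_n^{p-1}$ is the mean of the increasing numbers $\delta/(1-b_j)$, $1\le j\le n$, with weights $\alpha_j^{-1}R_j^{r-2}(1-b_j)$. It therefore increases with $n$.

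For $N\ge2$ put $\sigma=\kappa b_{N-1}^{p-1}/d_{N-1}$ and $\theta_n=\sigma d_n$. Then

$$0<\theta_n\le\kappa b_n^{p-1}\quad(1\le n<N),\qquad\theta_{N-1}=\kappa b_{N-1}^{p-1}. \tag{4.6}$$

Let $N\to\infty$ along a sequence with $t_N/t_{N-1}\to q$. Then $\sigma\to0$ and $\sigma\delta^{r-1}/\alpha_N\to\kappa(q-1)$. It follows that

$$G_N:=\frac{h(s)^p}p+\frac{b_{N-1}^p}{p'}-b_{N-1}^{p-1}(1+\kappa s)+\frac{|\delta-\sigma s|^r-\delta^r}{r\alpha_N}\ \longrightarrow\ \frac{h(s)^p-1}p-\kappa qs=-2c .$$

Fix $N$, and with it $\sigma$, such that

$$G_N<-c,\qquad2\sigma\le\varepsilon,\qquad\sigma\delta^{r-1}/\alpha_N\le q . \tag{4.7}$$

We show that $a_k=\sigma\eta_i$ and $\varepsilon'=1/i$ satisfy the claim for some $i$. Suppose not. Then for every $i$ there is an operator $A_i$ of the form (4.4), with $a_k=\sigma\eta_i$ and $\sum_{j>k}\|a_j\|\le1/i$, and a run $(x_n^i,w_n^i,\xi_n^i)$ that violates (4.5). All limits below are taken as $i\to\infty$.

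*Step 2: the first $N-1$ steps follow the model.* Put $v_n=(1-b_n)e_0+\delta e_k$, so that $\|v_n\|=R_n>\delta$. We prove by induction that for $0\le n<N$

$$\|x_n^i\|\to b_n,\qquad y^\delta-A_ix_n^i\to v_n,\qquad\|\xi_n^i-b_n^{p-1}\psi-\theta_n\eta_i\|\to0 . \tag{4.8}$$

This is clear for $n=0$. Let $1\le n<N$ and assume it for $n-1$.

The point $\bar x=b_nx^\dagger$ has residual exactly $v_n$, and $\mathcal J_r(v_n)=\{R_n^{r-2}v_n\}$. The minimality of $x_n^i$ and the subgradient inequality for $F$ at $\bar x$ give

$$\Theta(x_n^i)-\Theta(\bar x)\le\big\langle\xi_{n-1}^i+\alpha_n^{-1}R_n^{r-2}A_i^*v_n,\ x_n^i-\bar x\big\rangle . \tag{4.9}$$

Here $A_i^*v_n=(1-b_n)\psi+\delta\sigma\eta_i$. By the induction hypothesis, the functional in (4.9) differs from $b_n^{p-1}\psi+\theta_n\eta_i$ by $o(1)$ in norm. In particular it is bounded, and so $\{x_n^i\}_i$ is bounded. Writing $x=x_n^i$ and using (4.3), we can rearrange (4.9) as

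$$\Big[\frac{\|x\|^p-b_n^p}p-b_n^{p-1}(\|x\|-b_n)\Big]+(b_n^{p-1}-\theta_n)\big(\|x\|-\psi(x)\big)+\theta_n\big(\|x\|-\psi_i(x)\big)\le o(1).$$

All three terms are nonnegative, and the two coefficients are positive by (4.6). Hence $\|x_n^i\|$, $\psi(x_n^i)$ and $\psi_i(x_n^i)$ all tend to $b_n$. In particular $\eta_i(x_n^i)\to0$.

A weak cluster point $z$ of $\{x_n^i\}_i$ satisfies $\|z\|\le b_n=\psi(z)$, so $z=b_nx^\dagger$ by strict convexity. Thus $a_j(x_n^i)\to0$ for $1\le j<k$. The components of $A_ix_n^i$ with $j>k$ have total norm $O(1/i)$. This proves $y^\delta-A_ix_n^i\to v_n$.

On $\ell^2\setminus\{0\}$ the map $\mathcal J_r$ is single valued and continuous, also for $r=1$. Therefore $w_n^i\to R_n^{r-2}v_n$, and the update in (3.2) gives the last limit in (4.8).

*Step 3: the last step.* Put $z_i=x^\dagger+su_i$. Since $u_i\rightharpoonup0$ and $\eta_i(u_i)\to1$, we have $y^\delta-A_iz_i\to(\delta-\sigma s)e_k$. By (2.2), (4.6) and (4.8), the Bregman distances of the $i$th run satisfy

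$$D^i_{N-1}(z_i)\to\frac{h(s)^p}p+\frac{b_{N-1}^p}{p'}-b_{N-1}^{p-1}(1+\kappa s).$$

Comparing the minimizer $x_N^i$ with $z_i$ in (3.2), we find that the residual norms $\rho_N^i$ satisfy

$$\limsup_{i\to\infty}\frac{(\rho_N^i)^r-\delta^r}{r\alpha_N}\le G_N<-c .$$

For large $i$ we thus have $\rho_N^i<\delta$, while $\rho_n^i>\delta$ for all $n<N$ by (4.8). So the $i$th run stops at $n_\delta=N$.

The residual of $x^\dagger$ is $\delta e_k$. The subgradient inequality for $F$ at $x^\dagger$, together with (4.3) and (4.7), gives for large $i$

$$c\le\frac{\delta^r-(\rho_N^i)^r}{r\alpha_N}\le\frac{\sigma\delta^{r-1}}{\alpha_N}\,\eta_i(x_N^i-x^\dagger)\le2q\|x_N^i-x^\dagger\| .$$

Hence the $i$th run satisfies (4.5). This contradiction proves the claim.

In this example $A^*e_0=\psi\in J_p(x^\dagger)$. The method therefore diverges even though $x^\dagger$ satisfies the standard source condition.

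## 5. Conclusion and questions

For norm power penalties on infinite dimensional, reflexive and strictly convex spaces, theorem 3.5 identifies exactly the spaces, parameters and constants $\tau\ge1$ for which the method converges on all minimum norm problems. The answer does not depend on $p$ or $r$, and it is the same for compact operators into $\ell^2$ as for arbitrary operators into Banach spaces. The geometry of $X^*$ enters only when $\tau=1$ and $1<q<\infty$.

The following points remain open.

(a) The characterization extends to arbitrary initial guesses except possibly in one case: $\tau=1$, $q=1$, $X$ has the Kadec–Klee property but is not locally uniformly convex, and $X^*$ fails that property. If $\xi_0$ does not vanish on $\mathcal N(A)$, we obtain there only convergence in Bregman distance. Is local uniform convexity necessary for norm convergence on all such problems?

(b) Our results are qualitative. Which convergence rates hold at $\tau=1$ under source conditions?

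(c) Estimate (3.12) uses the convexity of the data term. Is there a counterpart for nonlinear operators, at the endpoint of the range of $\tau$ allowed in [8]?
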